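\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\ours}{\textit{Stopped IS}}

\title{Minimax-Optimal Off-Policy RLVR with Stopped Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with verifiable rewards (RLVR) often trains on responses from
stale policies. Recent guarantees for off-policy RLVR require the learner to stay
close to the policy that generated its data. We give a critic-free gradient method
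that needs no bound on this mismatch. Its estimator follows the learner's importance
ratio along a response, stops before the ratio becomes large, and corrects exactly
for the stop. The estimator is unbiased for every differentiable autoregressive
policy, and its second moment is controlled by the learner's current error.
For linear logistic models with $T$ tokens, we prove that one response from the
trained policy matches best-of-$N$ sampling from the base model, up to error
$\varepsilon$, after $\widetilde O(NB^2T/\varepsilon)$ scored responses. Here $B$ is
the norm of a single parameter that approximately represents the base model
conditioned on success. The bound is dimension-free and assumes no closure under
policy improvement. Behavior policies may be arbitrarily stale, provided that they
retain a constant fraction of the base probability of each correct response. We also
prove that every algorithm needs $\widetilde\Omega(NB^2T/\varepsilon)$ scored
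responses, even if it samples on policy and has unlimited computation. These results
determine the minimax sample complexity in all four parameters up to logarithms, and
show that it is attained without ever synchronizing the rollout policy.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An RLVR system generates responses, scores them with a verifier, and updates a
policy. Generation is expensive, so it commonly runs on older weights while the
learner continues to change. The likelihood ratio between the two policies is a
product over tokens, and its variance can grow exponentially with response length.
Practical methods therefore clip this ratio, replace it by token-wise ratios, or
limit how stale the data may become.

\citet{bai2026} show that token-wise ratios combined with full future KL credit
preserve the proximal target. For linear logistic models, they also prove that the
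trained policy approaches best-of-$N$ sampling from the base model. Their
finite-sample theorem requires the squared token log ratios to have total conditional
mean at most $1/8$ along each response. Under this condition, the full response ratio
already has second moment at most $5/4$. The theorem also needs an exactly
representable Gibbs target at every reference refresh. We ask whether an efficient
update can tolerate unbounded mismatch, and how many more responses it needs than the
best on-policy method.

Our main result is that \textbf{in the worst case, stale data suffice for the optimal
sample complexity of RLVR.} We minimize the forward KL divergence from a fixed target
to the learner. The gradient of this loss has a natural control variate that removes
the sampling noise at the target. Off policy, however, the control variate contains
the learner's response ratio. The observation behind our method is that the
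accumulated policy score is a martingale, so it can be stopped at any prefix without
changing its mean. We stop it where the ratio would become too large. Such a prefix
exists only where the learner overweights the target, so the noise caused by stopping
is bounded by the error that the update is correcting.

\textbf{Contributions.} We introduce \ours{} and prove that its gradient estimate is
unbiased, with a second-moment bound that does not involve the learner-to-behavior
ratio (Theorem~\ref{thm:estimator}). For linear logistic models, this gives a
dimension-free $\widetilde O(1/n)$ oracle inequality that holds under misspecification
and adaptively chosen behavior policies (Theorem~\ref{thm:oracle}). We deduce that
$\widetilde O(B^2T/\varepsilon)$ gradient steps and
$\widetilde O(NB^2T/\varepsilon)$ responses suffice to match best-of-$N$
(Theorem~\ref{thm:reward}). A lower bound against all algorithms shows that the
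numbers of prompts and responses are both optimal up to logarithms, including their
linear dependence on $T$ (Theorem~\ref{thm:lower}). We also give guarantees for
unrestricted behavior policies and for smooth nonlinear models.

\section{Related Work}

\paragraph{Off-policy and proximal RLVR.}
The closest result is the finite-sample theorem of \citet{bai2026}. We use their
policy model and their reward benchmark, and compare the bounds in
Table~\ref{tab:comparison}. \citet{zhang2026} remove importance weights through a
log-mean-exp loss. Their guarantees require a bound on the learner-to-behavior ratio
or on one of its moments, and take the achieved optimization error as an input.
\citet{huang2026} show that REINFORCE can lose coverage of optimal responses, and
prove polynomial bounds for response-level softmax policies with reference resets.
They seek methods that draw no additional samples from the base model. We allow such
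samples, which are the stalest data available.

\paragraph{Coverage and sample complexity.}
Fine-tuning on filtered base-model samples \citep{dong2023} has guarantees in terms of
the size of the policy class \citep{huang2024}. The standard dimension-free analysis
of its stochastic gradient version gives a rate of $n^{-1/2}$.
\citet{foster2025} study the computational role of coverage, and \citet{chen2025}
study how response length affects supervised learning of autoregressive linear models.
When each prompt has one correct response and a margin condition holds,
\citet{mousavi2026} obtain optimal off-policy rates with only logarithmic dependence
on length. Our model allows many correct responses, and its linear dependence on
length is unavoidable. \citet{rajaraman2026} show that adaptive prompt selection
separates the costs of coverage and accuracy in a realizable setting with a covering
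reference model. Our benchmark also allows prompts that the base model cannot solve.

\paragraph{Gradient estimators.}
Importance-weighted descent on the forward KL divergence is the distributional policy
gradient of \citet{parshakova2019}. \citet{korbak2022} add the control variate that we
modify, and \citet{pandey2024} use a self-normalized version. Truncating a single
action ratio and correcting the remainder appears in ACER \citep{wang2017}. Sampling
until a success is observed is used by \citet{xiong2025}, and mixing in a safe proposal
is defensive importance sampling \citep{hesterberg1995}. Deriving fast rates from a
second moment bounded by the loss follows \citet{srebro2010}. Our contributions are
the stopped control variate, its mismatch-free second-moment bound, and the matching
upper and lower bounds.

\section{Setup and Target Measure}
\label{sec:setup}

Prompts $x\sim\mathcal D$ come from a finite set. A response $\tau=(a_1,\ldots,a_T)$ is
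a leaf of a finite generation tree, with shorter responses padded by deterministic
tokens. Write $h_i=(x,a_{<i})$ for the prefix before token $i$. For a measure $\mu$ on
responses, $\mu(h)$ is the mass of responses that extend $h$. We suppress the prompt
when it is fixed. The verifier returns $R(x,\tau)\in\{0,1\}$. The learner $\pi_\theta$
is positive and differentiable in $\theta\in\mathbb R^d$, and $\theta=0$ gives the base
model $\pi_0$. Define
\[
 p_\theta(x)=\Pr_{\pi_\theta}(R=1\mid x),\qquad
 J(\theta)=\E_xp_\theta(x),\qquad
 S(h)=\nabla_\theta\log\pi_\theta(h).
\]
We write $H^2(\mu,\nu)=\sum_\tau(\sqrt{\mu(\tau)}-\sqrt{\nu(\tau)})^2$. For
distributions, $H^2\le\min\{2,\KL\}$.

The \emph{linear logistic model} is
\begin{equation}
 \pi_\theta(a\mid h)\propto\pi_0(a\mid h)\exp\{\theta^\top\phi(h,a)\},
 \qquad \|\phi(h,a)\|_2\le1.
 \label{eq:model}
\end{equation}
Features may depend on the entire prefix. After shifting the initial parameter to
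zero, this includes the model of \citet{bai2026}. In this model,
$-\log\pi_\theta(\tau)$ is convex in $\theta$.

\paragraph{Benchmark.}
For $N\ge1$, let
\[
 w_N(x)=\min\{1,Np_0(x)\},\qquad J_N=\E_xw_N(x).
\]
Every comparator whose success probability is at most $Np_0(x)$ at each prompt has
reward at most $J_N$. This includes best-of-$N$ sampling, which succeeds with
probability $1-(1-p_0(x))^N$. Let $\pi^+=\pi_0(\cdot\mid R=1)$. We measure
representation error by
\begin{equation}
 A_N(\theta)=\E_x\bigl[w_N(x)\KL(\pi^+\Vert\pi_\theta)\bigr].
 \label{eq:approximation}
\end{equation}
Here and below, a prompt of weight zero contributes zero.

\paragraph{Behavior policies and target measures.}
At step $t$, the behavior policy $q_t$ may be any function of the preceding steps.
Conditional on those steps, the next prompt is a fresh draw from $\mathcal D$ and its
responses are independent draws from $q_t$. The learner can evaluate $q_t(\cdot\mid h)$
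at sampled prefixes. The behavior policy need not belong to the model or have full
support.

A \emph{target measure} for $q$ is a function $\gamma$ with
$0\le\gamma(\tau)\le q(\tau)$ that can be evaluated on scored responses. Its mass
$Z=\sum_\tau\gamma(\tau)$ is unknown, and its normalization is $\pi^\gamma=\gamma/Z$.
A response drawn from $q$ is \emph{accepted} with probability $\gamma(\tau)/q(\tau)$.
Thus acceptance has probability $Z$, and an accepted response has law $\pi^\gamma$.

Our main choice is $\gamma=R\pi_0/M$ for a known $M\ge1$, which gives
$\pi^\gamma=\pi^+$. It is a target measure under the \emph{retention condition}
\begin{equation}
 q_t(\tau)\ge\pi_0(\tau)/M\quad\text{for every correct response }\tau.
 \label{eq:retention}
\end{equation}
This condition does not involve the learner. It holds with $M=1$ for a sampler that is
never synchronized, and for any mixture of exact proximal iterates
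$\pi_0e^{\lambda R}/\E_{\pi_0}e^{\lambda R}$ with $\lambda\ge0$. It holds with $M=2$
for an equal mixture of $\pi_0$ and an arbitrary policy, such as a checkpoint of any
age. Proposition~\ref{prop:forgetting} covers behavior policies that violate it.

\section{Algorithm}
\label{sec:algorithm}

\textbf{Stopped IS.} Fix a prompt, a learner, a behavior policy $q$, and a target
measure $\gamma$. For a baseline $b\in(0,1]$, put $m=b\pi_\theta$. If $q$ has full
support, the estimate $(\gamma(\tau)-m(\tau))S(\tau)/q(\tau)$ has mean
$-Z\nabla\KL(\pi^\gamma\Vert\pi_\theta)$, and it vanishes when $m=\gamma$. Away from
the target, the weight $m/q$ is uncontrolled. For example, if $q$ is uniform on
$\{-1,1\}^T$ and the learner's tokens are independent with mean $\nu$, then
$\E_q(\pi_\theta/q)^2=(1+\nu^2)^T$.

Call a prefix \emph{open} if $m\le4q$ holds at that prefix and at all its ancestors.
The root is open. Let $\cO$ be the set of open complete responses. Let $\cF$ be the
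\emph{frontier}, consisting of prefixes that are not open but have an open parent.
For a response $\tau\sim q$, define
\begin{equation}
 g(\tau;b)=\frac{\gamma(\tau)-m(\tau)\one\{\tau\in\cO\}}{q(\tau)}S(\tau)
 -\sum_{i=1}^T\ \sum_{a:\,h_ia\in\cF}\frac{m(h_ia)}{q(h_i)}S(h_ia).
 \label{eq:estimator}
\end{equation}
The second term accounts for the learner's mass that leaves the open set. It is summed
exactly over next tokens, so it never divides by the behavior probability of a frontier
token. With its coefficients detached, $g$ is the gradient of a weighted sum of
next-token log probabilities along $\tau$, and takes one backward pass.

Algorithm~\ref{alg:stopped} obtains the baseline from one accepted response
$\tau^\circ$. At the target, $\gamma(\tau^\circ)/\pi_\theta(\tau^\circ)$ equals $Z$
exactly. A waiting time supplies both the group size and a cap on this baseline. None
of the sampling steps uses the learner, so rollout workers can complete them in
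advance.

\begin{algorithm}[htbp]
\caption{Stopped importance sampling}
\label{alg:stopped}
\begin{algorithmic}[1]
\Require Steps $n$; pilot budget $G\in\{1,2,\ldots,\infty\}$; cap $u\ge1$; step size $\eta$.
\State Set $\theta_1\gets0$.
\For{$t=1,\ldots,n$}
 \State Receive $q_t$, choose a target measure $\gamma_t$, and draw a prompt.
 \State Sample from $q_t$ until a response $\tau^\circ$ is accepted, using at most $G$ draws.
 \If{no response was accepted}
  \State Set $\widehat g_t\gets0$.
 \Else\Comment{the prompt is \emph{admitted}}
  \State Sample until the next acceptance. Let $K$ be the number of these draws.
  \State Draw $K$ fresh responses $\tau_1,\ldots,\tau_K$ from $q_t$.
  \State Set $b\gets\min\{\gamma_t(\tau^\circ)/\pi_{\theta_t}(\tau^\circ),\ u/K,\ 1\}$.
  \State Set $\widehat g_t\gets\sum_{l=1}^Kg(\tau_l;b)$, using Equation~\eqref{eq:estimator} at $\theta_t$.
 \EndIf
 \State Set $\theta_{t+1}\gets\theta_t+\eta\widehat g_t$.
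\EndFor
\State \Return $\widehat\theta=\theta_I$ for an independent uniform $I\in\{1,\ldots,n\}$.
\end{algorithmic}
\end{algorithm}

A prompt is admitted with probability $\alpha=1-(1-Z)^G$. If $Z>0$, the pilot uses
$\alpha/Z$ responses in expectation, and an admitted prompt uses $2/Z$ more. Hence
\begin{equation}
 \E[\text{scored responses for one prompt}]\le3\min\{G,1/Z\}.
 \label{eq:cost}
\end{equation}
This bound also holds when $Z=0$. We use $G=\infty$ only when $Z>0$ at every prompt.

\section{Theoretical Guarantees}
\label{sec:theory}

We first bound the moments of one update. We then derive the convergence and reward
guarantees and show that they are optimal. Appendices~\ref{app:estimator}
through~\ref{app:lower} contain the proofs.

\begin{theorem}[Stopping preserves the gradient and controls its noise]
\label{thm:estimator}
Fix a prompt, a parameter $\theta$, any behavior policy, and a target measure with
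$Z>0$. Conditional on admission, the update in Algorithm~\ref{alg:stopped} has the
following properties.
\begin{enumerate}
\item[(a)] $\E\widehat g=-\nabla_\theta\KL(\pi^\gamma\Vert\pi_\theta)$.
\item[(b)] If $\|S(h)\|\le\sigma$ at every prefix and complete response, then
\[
 \E\|\widehat g\|^2\le272\sigma^2u\bigl(H^2(\pi^\gamma,\pi_\theta)+e^{1-u}\bigr).
\]
\item[(c)] In the linear logistic model,
\[
 \E\|\widehat g\|^2\le10^4Tu^2\bigl(\KL(\pi^\gamma\Vert\pi_\theta)+3Te^{-u}\bigr).
\]
\end{enumerate}
\end{theorem}

The behavior policy appears in none of these expressions. For a given target measure,
every admissible behavior policy produces the same expected update at every parameter.
This requires no rank condition on the parameterization.

For the linear logistic model, we use throughout
\begin{equation}
 u=\log(3Tn),\qquad \Lambda=10^4Tu^2,\qquad \eta=1/\Lambda.
 \label{eq:parameters}
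\end{equation}
These choices require no knowledge of the comparator or of the staleness.

\begin{theorem}[Oracle inequality under arbitrary mismatch]
\label{thm:oracle}
Consider the linear logistic model with any adaptively chosen behavior policies and
target measures. Let $\alpha_t(x)$ be the admission probability at step $t$, and put
$L_t(\theta)=\E_x[\alpha_t(x)\KL(\pi^{\gamma_t}\Vert\pi_\theta)]$. For every
$\theta\in\mathbb R^d$,
\[
 \E\sum_{t=1}^nL_t(\theta_t)\le2\,\E\sum_{t=1}^nL_t(\theta)+\Lambda\|\theta\|^2+1.
\]
\end{theorem}

For example, suppose that $q_t\ge\pi_0/M$ everywhere, and take $G=\infty$ and
$\gamma=\pi_0e^{(R-1)/\beta}/M$. Then $\pi^\gamma$ is the optimizer of the proximal
objective with reference $\pi_0$ and KL coefficient $\beta$. If a parameter $\theta$
represents it, the expected forward KL error is at most $(\Lambda\|\theta\|^2+1)/n$.
This holds for every $\beta>0$, without a trust region. A single target can therefore
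replace a long sequence of small proximal steps.

\begin{theorem}[Finite-sample reward guarantee]
\label{thm:reward}
Consider the linear logistic model with behavior policies satisfying
Equation~\eqref{eq:retention}. Run Algorithm~\ref{alg:stopped} with
$\gamma_t=R\pi_0/M$ and $G=\lceil MN\rceil$. For every $\theta\in\mathbb R^d$,
\begin{equation}
 J_N-\E J(\widehat\theta)\le8A_N(\theta)+\frac{2(\Lambda\|\theta\|^2+1)}n.
 \label{eq:reward}
\end{equation}
The expected number of scored responses is at most
$6Mn\,\E_x\min\{N,1/p_0(x)\}$.

In particular, let $B\ge1$ and $0<\varepsilon<1$, and suppose that
\begin{equation}
 A_N(\theta)\le\varepsilon/16\quad\text{for some }\theta\text{ with }\|\theta\|\le B.
 \label{eq:class}
\end{equation}
Then $\E J(\widehat\theta)\ge J_N-\varepsilon$ after
$n=O\bigl(B^2T\varepsilon^{-1}\log^2(2BT/\varepsilon)\bigr)$ prompts and gradient
steps, using at most $6MNn$ scored responses in expectation.
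\end{theorem}

The response count also adapts to average coverage. If $C=\E_x[1/p_0(x)]$ is finite, as
in \citet{huang2026}, take $N=C/\varepsilon$. Markov's inequality gives
$J_N\ge1-\varepsilon$. Under Equation~\eqref{eq:class}, the algorithm then reaches
reward $1-2\varepsilon$ with $\widetilde O(MCB^2T/\varepsilon)$ responses.

\paragraph{Comparison with repeated proximal updates.}
Suppose that, for some $\beta\ge1$, the Gibbs target of every reference is represented
within parameter distance $B_0/\beta$ of that reference. \citet{bai2026} assume this at
the references that their algorithm visits, and verify it at every reference in their
examples. Put $\lambda=\log(16N/\varepsilon)$. Composing $\lceil\beta\lambda\rceil$
exact steps gives $\pi_\theta\propto\pi_0e^{\lambda'R}$ with $\lambda'\ge\lambda$ and
$\|\theta\|\le B_0(\lambda+1)$. For this parameter,
\[
 \KL(\pi^+\Vert\pi_\theta)=\log\Bigl(1+\frac{1-p_0}{p_0}e^{-\lambda'}\Bigr)
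 \le\frac{e^{-\lambda}}{p_0},
 \qquad A_N(\theta)\le Ne^{-\lambda}=\frac\varepsilon{16}.
\]
Thus Equation~\eqref{eq:class} holds with $B=B_0(\lambda+1)$, and
Table~\ref{tab:comparison} compares the two guarantees in this setting.

\begin{table}[htbp]
\centering\small
\caption{Guarantees under closure with constant $B_0$. Logarithms are omitted. The group
size, the exponent $\delta\in(0,1]$, and the retention constant $M$ are held fixed.
Neither behavior condition implies the other.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & \citet{bai2026} & Theorem~\ref{thm:reward}\\
\midrule
Behavior policy & Close to the current learner & Retains correct base responses\\
Second moment of $\pi_\theta/q$ & At most $5/4$ & Unrestricted\\
Representation used & Exact, at every refresh & Approximate, for one policy\\
Reference refreshes & $B_0\sqrt T$ & None\\
Scored responses & $B_0^{3+2\delta}T^{5/2+\delta}(N/\varepsilon)^{1+\delta}$ & $B_0^2TN/\varepsilon$\\
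\bottomrule
\end{tabular}
\end{table}

We next show that fresh data cannot improve this rate over the class in
Equation~\eqref{eq:class}. The algorithms in the following theorem know $\mathcal D$,
$\pi_0$, and $\phi$. They may submit any prompt and response to the verifier, adapt
after every answer, and return any policy. The returned policy has no access to the
verifier.

\begin{theorem}[Matching lower bound]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge4$ be an
integer, $B\ge1$, and $0<\varepsilon\le1/16$. Put $r=\lfloor\log_2N\rfloor$ and
$\kappa=r^2\log(1024r)$, and let $T\ge20\kappa$. Suppose that an algorithm's expected
reward is at least the best-of-$N$ reward minus $\varepsilon$ on every linear logistic
instance satisfying Equation~\eqref{eq:class}. Then, on some such instance, its
expected number of verifier queries is at least
\[
 \frac{c\,NB^2T}{\kappa\,\varepsilon}.
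\]
If it queries only prompts from a sample of size $n$ drawn from $\mathcal D$, then also
$n\ge cB^2T/(\kappa\varepsilon)$.
\end{theorem}

In this parameter range, the minimax number of scored responses is therefore
$\widetilde\Theta(NB^2T/\varepsilon)$, and it is attained with $q_t=\pi_0$ throughout.
The factor $T$ has a simple source. A logit change of order $T^{-1/2}$, repeated along a
response, can decide whether the response is correct. A parameter of norm $B$ can hold
about $B^2T$ independent changes of this size, and each must be discovered.

\paragraph{Unrestricted behavior policies.}
Retention can be dropped by truncating the target measure. The resulting error depends
only on how much correct base probability the behavior policies have lost.

\begin{proposition}[Behavior policies that lose correct responses]
\label{prop:forgetting}
Consider the linear logistic model with arbitrary behavior policies. Fix $M\ge1$, take
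$G=1$ and $\gamma_t=R\min\{\pi_0/M,q_t\}$, and define
\[
 \overline F=\frac1n\sum_{t=1}^n\E\,\E_x\sum_\tau
 R(x,\tau)\bigl(\pi_0(\tau)-Mq_t(\tau)\bigr)_+.
\]
The algorithm uses at most $3n$ responses in expectation. For every $\theta$ and
$N\ge1$,
\[
 J_N-\E J(\widehat\theta)\le
 N\Bigl(4A_1(\theta)+5\overline F+\frac{M(\Lambda\|\theta\|^2+1)}n\Bigr).
\]
\end{proposition}

\paragraph{Nonlinear policies.}
Without convexity, the same update finds an approximately stationary point. A compatible
approximation error, in the sense of \citet{agarwal2021}, converts stationarity into a
reward bound. Define
\[
 e_B(\theta)=\min_{\|v\|\le B}\E_x\Bigl[w_N(x)\,
 \E_{\tau\sim\pi^+}\bigl|R(x,\tau)-p_\theta(x)-v^\top S(\tau)\bigr|\Bigr].
\]

\begin{proposition}[Smooth nonlinear models]
\label{prop:nonlinear}
Assume that $\|S\|\le\sigma$ at every prefix, response, and parameter, and that
$\theta\mapsto\nabla\log\pi_\theta(\tau)$ is $\zeta$-Lipschitz for every response.
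Assume Equation~\eqref{eq:retention}. Use $\gamma_t$ and $G$ from
Theorem~\ref{thm:reward}, with $u=1$ and
$\eta=\sqrt{\log(eN)/(225\zeta\sigma^2n)}$. Then
\[
 J_N-\E J(\widehat\theta)\le4\,\E e_B(\widehat\theta)
 +16B\Bigl(\frac{\zeta\sigma^2\log(eN)}n\Bigr)^{1/4}.
\]
\end{proposition}

\section{Conclusion}

Stopping the policy score before its importance ratio becomes large gives an unbiased
off-policy update whose noise is controlled by the learner's error. For linear logistic
models, one pass of this update attains the minimax sample complexity of matching
best-of-$N$, up to logarithms. The sampler need not follow the learner. It only needs to
keep producing the base model's correct responses.

The optimality statement is a worst-case statement, and fresh samples can still help on
particular instances. We do not prove that the learner's own iterates satisfy retention,
so a sampler that uses only those iterates incurs the term $\overline F$. The hard
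instances that force the factor $T$ are approximately representable, and the optimal
dependence on $T$ under exact closure remains open. We have not evaluated the method
empirically.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Moments of the stopped estimator}
\label{app:estimator}

Fix the prompt, learner, behavior policy, and target measure. In this appendix, $H^2$ and
$\KL$ denote the divergences from $\pi^\gamma$ to $\pi_\theta$. We first treat a fixed
baseline, then its random choice, and finally large scores.

For fixed $b\in(0,1]$, write Equation~\eqref{eq:estimator} as $g=g[S]$, where, for any
vector-valued function $V$ on prefixes and responses,
\[
 g[V]=c(\tau)V(\tau)-\sum_{f\in\cF}y_fV(f),\qquad
 c(\tau)=\frac{\gamma(\tau)-m(\tau)\one\{\tau\in\cO\}}{q(\tau)}.
\]
Here $y_f=m(f)\one\{\tau\text{ extends }h\}/q(h)$, where $h$ is the parent of $f$. Since
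$m$ is positive, every open prefix has positive behavior probability. Put
$Y=\sum_fy_f$ and $D(b)=H^2(\gamma,b\pi_\theta)$.

\begin{lemma}[Fixed baseline]
\label{lem:fixed}
For $\tau\sim q$, we have $\E g[S]=Z\,\E_{\pi^\gamma}S$. If $\|V\|\le\sigma$ everywhere,
then $\E\|g[V]\|^2\le66\sigma^2D(b)$.
\end{lemma}

\begin{proof}
\emph{Step 1: bound the frontier weights.} Write $m(\cF)=\sum_{f\in\cF}m(f)$. We claim
that
\begin{equation}
 \E y_f=m(f),\qquad Y\le8T,\qquad \E Y^2\le8m(\cF).
 \label{eq:frontier}
\end{equation}
The first identity follows from the definition. Let $Y_i$ be the sum of $y_f$ over the
frontier children of $h_i$. It is a function of $h_i$, vanishes unless $h_i$ is open, and
is at most $m(h_i)/q(h_i)\le4$ otherwise. This proves the second claim. Distinct frontier
prefixes have disjoint subtrees, so at an open $h_i$,
\[
 \E\Bigl[\sum_{j\ge i}Y_j\Bigm|h_i\Bigr]
 =\sum_{f\in\cF:\,f\text{ extends }h_i}\frac{m(f)}{q(h_i)}
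 \le\frac{m(h_i)}{q(h_i)}\le4.
\]
Since $Y^2\le2\sum_iY_i\sum_{j\ge i}Y_j$, we obtain $\E Y^2\le8\E Y=8m(\cF)$.

\emph{Step 2: compute the mean.} Each response either belongs to $\cO$ or extends exactly
one element of $\cF$. With these two sets held fixed, the identity
$\sum_{\tau\in\cO}\pi_{\theta'}(\tau)+\sum_{f\in\cF}\pi_{\theta'}(f)=1$ holds for every
$\theta'$. Differentiating at $\theta$ and multiplying by $b$ gives
\[
 \sum_{\tau\in\cO}m(\tau)S(\tau)+\sum_{f\in\cF}m(f)S(f)=0.
\]
Because $\gamma$ vanishes wherever $q$ does, it follows that
$\E g[S]=\sum_\tau\gamma(\tau)S(\tau)$.

\emph{Step 3: charge the frontier to the learner's error.} Split $D(b)=D_{\cO}+D_{\cF}$
into its sums over open responses and all other responses. At a frontier prefix,
$\gamma(f)\le q(f)<m(f)/4$. Cauchy-Schwarz therefore gives
\[
 \sum_{\tau\text{ extending }f}\bigl(\sqrt{\gamma(\tau)}-\sqrt{m(\tau)}\bigr)^2
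 \ge\bigl(\sqrt{m(f)}-\sqrt{\gamma(f)}\bigr)^2\ge\frac{m(f)}4\ge\gamma(f).
\]
Summing over $f$ yields $m(\cF)\le4D_{\cF}$ and
$\sum_{\tau\notin\cO}\gamma(\tau)\le D_{\cF}$.

\emph{Step 4: combine the bounds.} On $\cO$ we have $(\sqrt\gamma+\sqrt m)^2\le9q$, and
hence $(\gamma-m)^2/q\le9(\sqrt\gamma-\sqrt m)^2$. Outside $\cO$ we use
$\gamma^2/q\le\gamma$. Thus $\E c^2\le9D_{\cO}+D_{\cF}$, while
$\E Y^2\le32D_{\cF}$. Since $\|g[V]\|\le\sigma(|c|+Y)$,
\[
 \E\|g[V]\|^2\le2\sigma^2(9D_{\cO}+33D_{\cF})\le66\sigma^2D(b).\qedhere
\]
\end{proof}

\begin{lemma}[Random baseline]
\label{lem:baseline}
Conditional on admission, $\E[KD(b)]\le4u(H^2+e^{1-u})$.
\end{lemma}

\begin{proof}
The pilot $\tau^\circ\sim\pi^\gamma$ is independent of $K$, which is geometric with mean
$1/Z$. Comparing both measures with $Z\pi_\theta$ gives
\[
 D(b)\le2ZH^2+2Z\bigl(1-\sqrt{b/Z}\bigr)^2.
\]
Write $b/Z=\min\{\rho,U\}$, where $\rho=\pi^\gamma(\tau^\circ)/\pi_\theta(\tau^\circ)$
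and $U=\min\{u/K,1\}/Z$.

If $KZ\le u$, then $U\ge1$, so $s=\min\{\rho,U\}$ lies between $1$ and $\rho$.
Consequently,
\[
 (1-\sqrt s)^2=s(1-s^{-1/2})^2\le U(1-\rho^{-1/2})^2.
\]
Since $KZU\le u$ and $\E(1-\rho^{-1/2})^2\le H^2$, this event contributes at most $uH^2$
to $\E[KZ(1-\sqrt{b/Z})^2]$.

If $KZ>u$, then $b<Z$, so $(1-\sqrt{b/Z})^2\le1$. With $k=\lfloor u/Z\rfloor$, this event
contributes at most
\[
 \E[KZ\one\{K>k\}]=(1-Z)^k(kZ+1)\le(u+1)e^{1-u}.
\]
Together, these bounds give $\E[KD(b)]\le2(u+1)(H^2+e^{1-u})$. Now use $u\ge1$.
\end{proof}

In the linear logistic model, scores can have norm $2T$. The next lemma shows that scores
much larger than $\sqrt T$ are rare, unless the KL error is already large.

\begin{lemma}[Large scores]
\label{lem:large}
In the linear logistic model, let $V=S\,\one\{\|S\|^2>16Tu\}$. For fixed $b\in(0,1]$,
\[
 \E\|g[V]\|^2\le32T\bigl[Z\KL+(4Z+48Tb)e^{-u}\bigr].
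\]
\end{lemma}

\begin{proof}
We use the following inequality \citep[Theorem~3.5]{pinelis1994}. If a martingale
$(S_i)_{i=0}^T$ in a Hilbert space starts at zero and has increments of norm at most $a$,
then $\Pr(\max_i\|S_i\|\ge s)\le2\exp\{-s^2/(2Ta^2)\}$.

Under $\pi_\theta$, the prefix scores form a martingale with increments
$\phi(h_i,a_i)-\E_{\pi_\theta}[\phi(h_i,a)\mid h_i]$, of norm at most $2$. Let $X(\tau)$
be the maximum of $\|S\|^2/(16T)$ over $\tau$ and its prefixes. Then
$\Pr_{\pi_\theta}(X\ge s)\le2e^{-2s}$, so
\[
 \E_{\pi_\theta}[X\one\{X>u\}]\le\E_{\pi_\theta}[e^X\one\{X>u\}]
 \le2e^{-u}+\int_u^\infty2e^{-s}\,ds=4e^{-u}.
\]
At each response, the Fenchel inequality gives
\[
 \pi^\gamma X\le\Bigl(\pi^\gamma\log\frac{\pi^\gamma}{\pi_\theta}
 -\pi^\gamma+\pi_\theta\Bigr)+\pi_\theta e^X.
\]
The terms in parentheses are nonnegative and sum to $\KL$. Summing over $\{X>u\}$
therefore yields $\E_{\pi^\gamma}[X\one\{X>u\}]\le\KL+4e^{-u}$.

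At $\tau$ and each of its prefixes, $\|V\|^2\le16TX\one\{X>u\}$. Also
$qc^2\le\gamma+4m$. Hence
\[
 \E\|c(\tau)V(\tau)\|^2\le16T\bigl[Z(\KL+4e^{-u})+16be^{-u}\bigr].
\]
For the frontier term, Cauchy-Schwarz and Equation~\eqref{eq:frontier} give
\[
 \E\Bigl\|\sum_fy_fV(f)\Bigr\|^2\le8T\sum_fm(f)\|V(f)\|^2
 \le16T\cdot32Tbe^{-u}.
\]
The last step uses the disjointness of frontier subtrees. Adding the two bounds and
doubling proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
Put $\mu=\E_{\pi^\gamma}S=-\nabla_\theta\KL$. Conditional on $\tau^\circ$ and $K$, the
terms of $\widehat g$ are independent and have mean $Z\mu$ by Lemma~\ref{lem:fixed}.
Since $\E K=1/Z$, part (a) follows. Since $Z^2\E[K(K-1)]\le2$, we also have
\begin{equation}
 \E\|\widehat g\|^2\le\E\bigl[K\,\E_{\tau\sim q}\|g(\tau;b)\|^2\bigr]+2\|\mu\|^2.
 \label{eq:group}
\end{equation}

For part (b), Lemmas~\ref{lem:fixed} and~\ref{lem:baseline} bound the first term by
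$264\sigma^2u(H^2+e^{1-u})$. Because $\E_{\pi_\theta}S=0$,
$\|\mu\|^2\le\sigma^2\|\pi^\gamma-\pi_\theta\|_1^2\le4\sigma^2H^2$. This proves (b).

For part (c), write
\[
 \mu=\sum_{i=1}^T\E_{\pi^\gamma}\sum_a
 \bigl(\pi^\gamma(a\mid h_i)-\pi_\theta(a\mid h_i)\bigr)\phi(h_i,a).
\]
Cauchy-Schwarz, Pinsker's inequality, and the KL chain rule give $\|\mu\|^2\le2T\KL$.
Split $g[S]=g[S-V]+g[V]$, with $V$ from Lemma~\ref{lem:large}. Apply
Lemmas~\ref{lem:fixed} and~\ref{lem:baseline} to the first part with $\sigma^2=16Tu$.
For the second part, use Lemma~\ref{lem:large}, $\E[KZ]=1$, and $Kb\le u$.
Equation~\eqref{eq:group} becomes
\begin{align*}
 \E\|\widehat g\|^2
 &\le8448Tu^2(\KL+e^{1-u})+64T(\KL+52Tue^{-u})+4T\KL\\
 &\le10^4Tu^2(\KL+3Te^{-u}).\qedhere
\end{align*}
\end{proof}

\begin{remark}[Using only logged token probabilities]
Suppose that $\pi_\theta(a\mid h)\le2q(a\mid h)$ for every prefix and token. This still
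permits a response ratio of $2^T$. We may then take
$y_f=m(f)\one\{\tau\text{ extends }f\}/q(f)$, which requires behavior probabilities only
for sampled tokens. At most one of these weights is nonzero, and it is at most $8$.
Equation~\eqref{eq:frontier} still holds. The proofs use no other property of the
weights, so all the guarantees remain valid.
\end{remark}

\section{Convergence and reward guarantees}
\label{app:convergence}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\E_t$ condition on the past, including $\theta_t$, $q_t$, and $\gamma_t$. Averaging
Theorem~\ref{thm:estimator} over the prompt and its admission gives
\[
 \E_t\widehat g_t=-\nabla L_t(\theta_t),\qquad
 \E_t\|\widehat g_t\|^2\le\Lambda\bigl(L_t(\theta_t)+1/n\bigr).
\]
The function $L_t$ is convex and $\eta\Lambda=1$. Therefore
\[
 \E_t\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\theta\|^2
 -2\eta\bigl(L_t(\theta_t)-L_t(\theta)\bigr)+\eta\bigl(L_t(\theta_t)+1/n\bigr).
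\]
Take expectations, sum over $t$, and divide by $\eta$.
\end{proof}

We use two elementary inequalities to pass from KL error to reward. If a distribution
$\nu$ is supported on correct responses, data processing under $R$ gives
\begin{equation}
 1-p_\theta\le-\log p_\theta\le\KL(\nu\Vert\pi_\theta).
 \label{eq:failure}
\end{equation}
Also, since $w_N\le1$,
\begin{equation}
 J_N-J(\theta)\le\E_x[w_N(1-p_\theta)].
 \label{eq:gap}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:reward}]
Here $Z=p_0/M$ and $MN\le G\le2MN$. The inequalities
$\frac12\min\{1,GZ\}\le1-(1-Z)^G\le\min\{1,GZ\}$ give
\begin{equation}
 w_N/2\le\alpha\le2w_N.
 \label{eq:admission}
\end{equation}
Thus every $L_t$ equals the same function $L$, and $A_N/2\le L\le2A_N$.
Equations~\eqref{eq:failure} and~\eqref{eq:gap} imply
$J_N-J(\theta_t)\le A_N(\theta_t)\le2L(\theta_t)$. Averaging over $t$ and applying
Theorem~\ref{thm:oracle} proves Equation~\eqref{eq:reward}.
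Equation~\eqref{eq:cost} gives the response count. Under Equation~\eqref{eq:class}, it
suffices to have $n\ge4(\Lambda B^2+1)/\varepsilon$. Since
$\Lambda=10^4T\log^2(3Tn)$, this holds for an $n$ of the stated order.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forgetting}]
\emph{Step 1: a scalar inequality.} For $a\ge0$ and $c>0$, let
$k(a,c)=a\log(a/c)-a+c\ge0$. We claim that
\begin{equation}
 k(a,c)\le2k(A,c)+2(A-a)\qquad\text{for }0\le a\le A.
 \label{eq:scalar}
\end{equation}
This is immediate for $A=0$. Otherwise, convexity gives
$k(a,c)\le(a/A)k(A,c)+(1-a/A)c$. The inequality $y\ge2\log y$ at $y=c/A$ gives
$c\le2k(A,c)+2A$. Substitution proves the claim.

\emph{Step 2: compare the truncated and full targets.} Fix a prompt with $p_0>0$. Put
$z=MZ_t$ and $F=\sum_\tau R(\pi_0-Mq_t)_+$, so that $z=p_0-F$. Applying
Equation~\eqref{eq:scalar} with $a=M\gamma_t$, $A=R\pi_0$, and $c=p_0\pi_\theta$ gives
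\[
 z\KL(\pi^{\gamma_t}\Vert\pi_\theta)+k(z,p_0)
 =\sum_\tau k(M\gamma_t,p_0\pi_\theta)
 \le2p_0\KL(\pi^+\Vert\pi_\theta)+2F.
\]
Since $G=1$, the admission probability is $Z_t$. With $F_t=\E_xF$, we obtain
$ML_t(\theta)\le2A_1(\theta)+2F_t$.

\emph{Step 3: bound the reward gap.} Equation~\eqref{eq:failure} and $p_0=z+F$ give
$\E_x[p_0(1-p_{\theta_t})]\le ML_t(\theta_t)+F_t$. Theorem~\ref{thm:oracle} now yields
\[
 \E\,\E_x[p_0(1-p_{\widehat\theta})]
 \le4A_1(\theta)+5\overline F+M(\Lambda\|\theta\|^2+1)/n.
\]
Combine this with Equation~\eqref{eq:gap} and $w_N\le Np_0$. The response count follows
from Equation~\eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonlinear}]
The loss $L(\theta)=\E_x[\alpha\KL(\pi^+\Vert\pi_\theta)]$ is nonnegative and has a
$\zeta$-Lipschitz gradient. By Equation~\eqref{eq:admission},
$L(0)\le2\E_x[w_N\log(1/p_0)]\le2\log(eN)$. Theorem~\ref{thm:estimator} gives
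$\E_t\widehat g_t=-\nabla L(\theta_t)$ and $\E_t\|\widehat g_t\|^2\le900\sigma^2$.
Summing the smoothness inequality, as in \citet{ghadimi2013}, gives
\[
 \E\|\nabla L(\widehat\theta)\|^2\le\frac{2\log(eN)}{\eta n}+450\eta\zeta\sigma^2
 =60\sqrt{\frac{\zeta\sigma^2\log(eN)}n}.
\]
The remaining step is the moment-matching argument used for imitation by
\citet{moulin2025}. Let $v$ attain $e_B(\theta)$. Since $R=1$ under $\pi^+$,
\[
 \E_x[\alpha(1-p_\theta)]\le v^\top\E_x[\alpha\,\E_{\pi^+}S]+2e_B(\theta)
 \le B\|\nabla L(\theta)\|+2e_B(\theta).
\]
By Equations~\eqref{eq:gap} and~\eqref{eq:admission}, the reward gap is at most twice
this quantity. Jensen's inequality and $2\sqrt{60}<16$ complete the proof.
\end{proof}

\section{Lower bound}
\label{app:lower}

A response will spell an $r$-bit word through the majorities of $r$ long blocks. A small
parameter change selects any desired word, but the verifier can test only one word at a
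time.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: construct the instances.} Let $m$ be the largest odd integer at most $T/r$.
The assumption on $T$ gives $m\ge T/(2r)\ge10r\log(1024r)$. Define
\[
 \nu=\sqrt{\frac{2\log(1024r)}m},\qquad
 k=\Bigl\lfloor\frac{B^2m}{10r\log(1024r)}\Bigr\rfloor,\qquad
 \ell=\Bigl\lfloor\frac1{16\varepsilon}\Bigr\rfloor.
\]
Then $\nu\le1/2$. Both floors have arguments at least one, so
\begin{equation}
 k\ge\frac{B^2T}{40\kappa},\qquad \ell\ge\frac1{32\varepsilon}.
 \label{eq:sizes}
\end{equation}
There are $k$ groups of $\ell$ prompts, and $\mathcal D$ is uniform. A response consists of
$r$ blocks of $m$ tokens in $\{-1,1\}$, followed by deterministic padding. Its \emph{word}
is the vector of block majorities.

For $s\in\{-1,1\}$, let $P_s$ be the law of $m$ independent tokens with mean $s\nu$. Under
$\pi_0$, the blocks are independent with law $(P_1+P_{-1})/2$. By symmetry, the word is
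uniform. Put $\chi=\operatorname{artanh}\nu\le1.1\nu$. Given any prefix, the next base token
has mean in $[-\nu,\nu]$. Hence $\pi_0(a\mid h)\propto e^{a\xi(h)}$ for some
$|\xi(h)|\le\chi$.

Use one coordinate $e_{x,j,s}$ for each prompt $x$, block $j$, and sign $s$. For a token in
block $j$, set
\[
 \phi(h,a)=a\sum_{s\in\{-1,1\}}\frac{s\chi-\xi(h)}{2\chi}\,e_{x,j,s}.
\]
Its squared norm is $(\chi^2+\xi(h)^2)/(2\chi^2)\le1$. Padding tokens have zero features.

Each group has a \emph{secret} $(x,\omega)$, consisting of one of its prompts and one word.
The reward is one exactly when the prompt and the response's word form a secret. The
objects $\mathcal D$, $\pi_0$, and $\phi$ do not depend on the secrets. At a secret prompt,
$p_0=2^{-r}\ge1/N$, and at every other prompt $p_0=0$. Thus the best-of-$N$ reward is at
least $(1-e^{-1})/\ell$.

\emph{Step 2: verify the representation condition.} Let
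\[
 \theta=2\chi\sum_{\text{secrets }(x,\omega)}\ \sum_{j=1}^re_{x,j,\omega_j}.
\]
Then $\|\theta\|^2=4\chi^2rk\le5\nu^2rk\le B^2$. At a secret prompt, the logit of token $a$
in block $j$ is $a\omega_j\chi$. Hence the blocks under $\pi_\theta$ are independent with
laws $P_{\omega_j}$. Under $\pi^+$ they are also independent, and block $j$ has mass
function $(P_1+P_{-1})\one\{\text{majority}=\omega_j\}$.

On blocks with majority $s$, we have $P_{-s}\le P_s$. Each block therefore contributes a
KL divergence of
\[
 \sum_{\text{majority}=s}(P_s+P_{-s})\log\Bigl(1+\frac{P_{-s}}{P_s}\Bigr)
 \le2P_{-s}(\text{majority}=s)\le2e^{-m\nu^2/2}=\frac1{512r},
\]
by Hoeffding's inequality. Secret prompts have total probability $1/\ell$, so
$A_N(\theta)\le1/(512\ell)\le\varepsilon/16$. Every choice of secrets satisfies
Equation~\eqref{eq:class}.

\emph{Step 3: bound the success probability in one group.} Draw the secrets independently
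and uniformly. For group $i$, let $Q_i$ be the number of queries to its prompts. Let $V_i$
be the returned policy's success probability at its secret prompt. The returned reward is
$(k\ell)^{-1}\sum_iV_i$. The assumed guarantee and $\varepsilon\le1/(16\ell)$ imply
\begin{equation}
 \frac1k\sum_i\E V_i\ge1-e^{-1}-\frac1{16}\ge\frac9{16}.
 \label{eq:needed}
\end{equation}

Fix the algorithm's randomness, its prompt draws, and all secrets outside group $i$.
Consider the \emph{null run}, in which every query to group $i$ returns zero. This run does
not depend on the secret of group $i$. The actual run agrees with it until a query hits that
secret. Each query tests one of the $\ell2^r$ possible secrets.

Put $s_0=\ell2^r/4$. If $Q_i\le s_0$, one of two events occurs. Either the secret is among
the first $s_0$ candidates that the null run tests in group $i$, or the null run terminates
and both runs return the same policy. The first event has probability at most $1/4$. Any
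fixed policy has success probability $2^{-r}\le1/4$ when averaged over the secret word.
Consequently,
\[
 \E V_i\le\Pr(Q_i>s_0)+\frac14+\frac14\le\frac{\E Q_i}{s_0}+\frac12.
\]

\emph{Step 4: sum over groups.} Equation~\eqref{eq:needed} gives
$\sum_i\E Q_i\ge ks_0/16=k\ell2^r/64$. Some fixed choice of secrets attains this bound.
Equation~\eqref{eq:sizes} and $2^r\ge N/2$ prove the bound on verifier queries.

Finally, suppose that only $n$ sampled prompts may be queried. A given secret prompt appears
in the sample with probability at most $n/(k\ell)$. If it does not appear, the returned
policy is independent of its word. Thus $\E V_i\le n/(k\ell)+1/4$, and
Equation~\eqref{eq:needed} gives $n\ge5k\ell/16$. Equation~\eqref{eq:sizes} completes the
proof.
\end{proof}

\begin{remark}[Exact closure]
Replace the blocks by one uniform token with $2^r$ values, use one-hot features for
prompt-token pairs, and take $k=\lfloor B_0^2\rfloor$ with $B_0\ge1$. Adding $1/\beta$ to the
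$k$ secret coordinates represents the Gibbs target of every reference exactly, within distance
$B_0/\beta$. Steps 3 and 4 are unchanged and give a lower bound of
$\Omega(NB_0^2/\varepsilon)$ queries. The dependence on $N$, $B_0$, and $\varepsilon$ in
Theorem~\ref{thm:reward} is therefore also optimal, up to logarithms, under the representation
assumption of \citet{bai2026}.
\end{remark}

\end{document}
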